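# Agent Awareness with Known Properties: Completeness with Optimally Few Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper strengthens the completeness theorem of Naumov and Pavlova for de re and de dicto agent awareness. It replaces their de re modality by a strictly more expressive binary modality, which also records what the observer knows about the agent she is aware of, and gives a sound and strongly complete logical system for the extended language. The main technical result is that every consistent formula with $n$ subformulae has a model with $2^{O(n)}$ agents but only $O(n^4)$ worlds. For the original language, $O(n)$ worlds suffice. All three bounds are optimal up to the constants hidden in the $O$-notation. Satisfiability is ExpTime-complete for both languages.

## Introduction

What an artificial agent ought to do often depends on whom it has noticed and on what it knows about them. A delivery drone should not land next to somebody it knows to be a child. A hospital robot should hand a medicine to a person it knows to be the patient. A guard robot should stop a visitor it knows to be carrying a parcel, and not merely one of several visitors who might be.

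Logics of awareness have dealt with awareness of concepts (Fagin and Halpern 1987) and of objects (Board, Chung, and Schipper 2011). Naumov and Pavlova (2025) treat awareness of an agent as knowledge of her existence. They introduce a *de re* modality $\mathsf R$ and a *de dicto* modality $\mathsf D$, and prove strong completeness of a system for these two modalities and knowledge $\mathsf K$. Their proof builds a possibly infinite model by the matrix technique of Naumov and Tao (2023). It gives neither finite models nor a decision procedure.

There is also a gap in expressive power. Consider the sentence

> *The robot is **aware** of a courier whom it **knows** to be carrying a parcel.*

If the robot need not know that this person is a courier, then the first-order form of the sentence is
$$\exists x\,(\mathrm{Courier}(x)\wedge \mathsf K_{\text{robot}}\,\mathrm{Parcel}(x)).$$
The first example of de re awareness in (Naumov and Pavlova 2025) has exactly this shape. Their modality $\mathsf R$, however, covers only the case in which the known property is presence. We show that the general case is not definable in their language, and we add it as a binary modality $\mathsf R_\psi\varphi$.

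The special case $\mathsf R_\psi\top$ is a relative of the bundled modality $\exists x\Box$, which Wang (2017) axiomatised over constant-domain S5 models; see also (Padmanabha, Ramanujam, and Wang 2018). Epstein and Naumov (2021) axiomatised a name-based "know who" modality. Epstein, Naumov, and Tao (2023) considered de re and de dicto forms of knowing who and axiomatised the de dicto form. The last two systems rely on a "for all agents" modality, which our language lacks. Like them, we work in the egocentric setting (Prior 1968; Grove and Halpern 1993; Seligman, Liu, and Girard 2013), where formulae express properties of agents.

In this paper, we prove strong completeness for the extended language and determine how large a model of a consistent formula with $n$ subformulae has to be in the worst case:

| Language | Worlds | Agents | Satisfiability |
|---|---|---|---|
| $\mathsf K,\mathsf D,\mathsf R$ (original) | $\Theta(n)$ | $2^{\Theta(n)}$ | ExpTime-complete |
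| $\mathsf K,\mathsf D,\mathsf R_\psi$ (extended) | $\Theta(n^4)$ | $2^{\Theta(n)}$ | ExpTime-complete |

In each row, a single model meets both upper bounds. Thus, the original logic needs no more worlds, up to a constant factor, than single-agent S5 (Ladner 1977). By contrast, S5 with two named agents already needs superpolynomially many worlds (Halpern and Moses 1992). To achieve our bounds, we let exponentially many agents share the same few worlds. We prevent them from becoming aware of each other by accident by arranging their indistinguishability classes as codewords.

## Running Example

A guard robot $a$ sees two visitors, $b$ and $c$. Visitor $b$ carries a parcel, a property that we denote by $p$. We compare two situations. Each has worlds $w_1$ (the actual one) and $w_2$, and all three agents are present in both. The robot cannot distinguish the worlds, but the visitors can.

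In situation $M$, the robot sees the parcel: $p$ is true only about $b$ in both worlds. In situation $M'$, the robot has only been told that one of the visitors has a parcel: $p$ is true only about $b$ in $w_1$ and only about $c$ in $w_2$.

In both situations, the robot is aware of a parcel carrier de re as well as de dicto. Only in $M$ does it know whom to stop. We will express this by the formula $\mathsf R_p\top$.

The next sections define the models, the language, and the axioms, and establish soundness. We then prove completeness with the stated upper bounds. The last two technical sections deal with complexity and with lower bounds.

## Epistemic Models

We use the models of Naumov and Pavlova (2025) without change. Fix a countably infinite set of propositional variables.

**Definition 1.** An *epistemic model* is a tuple $(W,\mathcal A,P,\sim,\pi)$, where

1. $W$ is a set of worlds and $\mathcal A$ is a set of agents,
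2. $P\subseteq\mathcal A\times W$ is a presence relation,
3. $\sim_a$ is an equivalence relation on $P_a=\{w\mid aPw\}$ for each agent $a$,
4. $\pi(p)\subseteq P$ for each propositional variable $p$.

We write $P_w=\{a\mid aPw\}$, and $[w]_a$ for the $\sim_a$-class of $w$. Agent $a\in P_w$ is *aware of* agent $b$ in world $w$ if $[w]_a\subseteq P_b$.

## Syntax and Semantics

The language $\Phi$ is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K\varphi\mid\mathsf D\varphi\mid\mathsf R_\varphi\varphi .$$
We read $\mathsf R_\psi\varphi$ as "is aware of somebody who has property $\varphi$ and whom she knows to have property $\psi$". Let $\top$ be $p_0\to p_0$ for a fixed variable $p_0$, and let $\bot$ be $\neg\top$. Other Boolean connectives are the usual abbreviations. We also put
$$\mathsf R\varphi:=\mathsf R_\top\varphi,\qquad \mathsf B_\psi\varphi:=\neg\mathsf R_\psi\neg\varphi .$$
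Subscripts, and their subformulae, count as subformulae. By $\Phi_0$ we denote the set of formulae in which every subscript is $\top$.

**Definition 2.** For $a\in P_w$, the relation $w,a\Vdash\varphi$ is defined by the usual Boolean clauses and the following ones:

1. $w,a\Vdash p$ if $(a,w)\in\pi(p)$,
2. $w,a\Vdash\mathsf K\varphi$ if $u,a\Vdash\varphi$ for each $u\in[w]_a$,
3. $w,a\Vdash\mathsf D\varphi$ if for each $u\in[w]_a$ there is $b\in P_u$ such that $u,b\Vdash\varphi$,
4. $w,a\Vdash\mathsf R_\psi\varphi$ if there is an agent $b$ such that $[w]_a\subseteq P_b$, $\;w,b\Vdash\varphi$, and $u,b\Vdash\psi$ for each $u\in[w]_a$.

Thus, $\Phi_0$ is the language of Naumov and Pavlova with its original semantics.

**Theorem 1 (undefinability).** *No formula of $\Phi_0$ is equivalent to $\mathsf R_p\top$.*

*Proof.* Take the models $M$ and $M'$ of the running example, with all other variables false everywhere. Let $\sigma_1$ be the identity on agents, and let $\sigma_2$ swap $b$ and $c$. By induction on $\varphi\in\Phi_0$, we have $w_i,d\Vdash\varphi$ in $M$ iff $w_i,\sigma_i(d)\Vdash\varphi$ in $M'$, for each agent $d$. Indeed, in both models $\mathsf R\varphi$ says that somebody in the current world satisfies $\varphi$. For the visitors, $\mathsf K\varphi$ is equivalent to $\varphi$, and $\mathsf D\varphi$ to $\mathsf R\varphi$. For $a$, whom both maps fix, $\mathsf K$ and $\mathsf D$ range over both worlds. However, $w_1,a\Vdash\mathsf R_p\top$ holds only in $M$. ⊠

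## Axiomatisation

Our system consists of the propositional tautologies in $\Phi$ and the following axioms:

1. Truth: $\mathsf K\varphi\to\varphi$,
2. Negative Introspection: $\neg\mathsf K\varphi\to\mathsf K\neg\mathsf K\varphi$,
3. Distributivity: $\mathsf K(\varphi\to\psi)\to(\mathsf K\varphi\to\mathsf K\psi)$,
4. Self-Awareness: $\mathsf K\psi\wedge\varphi\to\mathsf R_\psi\varphi$ and $\mathsf K\varphi\to\mathsf D\varphi$,
5. Introspection of Awareness: $\mathsf R_\psi\top\to\mathsf K\mathsf R_\psi\top$ and $\mathsf D\varphi\to\mathsf K\mathsf D\varphi$,
6. Unawareness of Falsehood: $\neg\mathsf R_\psi\bot$ and $\neg\mathsf D\bot$,
7. Disjunctivity: $\mathsf R_\psi(\varphi\vee\chi)\to\mathsf R_\psi\varphi\vee\mathsf R_\psi\chi$,
8. General Awareness: $\mathsf D(\mathsf R\varphi\vee\mathsf D\varphi)\to\mathsf D\varphi$,
9. Correctness: $\mathsf B_\psi\psi$,
10. Transfer: $\mathsf K\mathsf B_\psi\chi\to(\mathsf R_\psi\varphi\to\mathsf R_\chi\varphi)$.

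The inference rules are Modus Ponens, Necessitation, and two forms of Monotonicity:
$$\frac{\varphi,\ \varphi\to\psi}{\psi}\qquad\frac{\varphi}{\mathsf K\varphi}\qquad\frac{\varphi\to\chi}{\mathsf D\varphi\to\mathsf D\chi}\qquad\frac{\varphi\to\chi}{\mathsf R_\psi\varphi\to\mathsf R_\psi\chi}.$$

Except for the first formula of item 5, axioms 1–8 are those of Naumov and Pavlova, with subscripts added. The Correctness axiom says that a known property is a true one. The Transfer axiom concerns an agent who knows that everybody she knows to be $\psi$ is $\chi$. It says that she then knows each of these agents to be $\chi$. It is a counterpart of the Know-All axiom of Epstein and Naumov (2021).

We write $X\vdash\varphi$ if $\varphi$ follows from $X$ and the theorems of the system by Modus Ponens alone. Set $X$ is consistent if $X\nvdash\bot$. We use the deduction theorem and Lindenbaum's lemma without further mention.

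## Soundness

**Theorem 2 (soundness).** *If $\vdash\varphi$, then $w,a\Vdash\varphi$ for each world $w$ and each agent $a\in P_w$ of each epistemic model.*

*Proof.* Axioms 1–3, 6, 7, and 9 and the rules are immediate from Definition 2. For Self-Awareness, take $a$ herself as the required agent. For Introspection of Awareness, note that the truth of $\mathsf R_\psi\top$ and of $\mathsf D\varphi$ at $(w,a)$ depends only on $[w]_a$. For General Awareness, note that if somebody in a world satisfies $\mathsf R\varphi\vee\mathsf D\varphi$, then somebody in the same world satisfies $\varphi$.

For Transfer, let $w,a\Vdash\mathsf K\mathsf B_\psi\chi$, and let $b$ witness $w,a\Vdash\mathsf R_\psi\varphi$. If $u,b\nVdash\chi$ for some $u\in[w]_a$, then $b$ also witnesses $u,a\Vdash\mathsf R_\psi\neg\chi$, which is impossible. Hence, $b$ witnesses $w,a\Vdash\mathsf R_\chi\varphi$. ⊠

## $\lambda$-avoiding Sets

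This section adapts the "assured sets" of Naumov and Pavlova, and their lemmas about them, to the binary modality. As in their paper, $\mathsf A\varphi$ stands for $\mathsf R\varphi\vee\mathsf D\varphi$, and $\mathsf A^i$ is the $i$-fold iteration of $\mathsf A$.

**Lemma 1.** *For all $j\ge i\ge0$, the following are theorems:*

(a) $\mathsf R_\psi\varphi\to\mathsf R\varphi$, (b) $\mathsf A^i\varphi\to\mathsf A^j\varphi$, (c) $\mathsf D\mathsf A^i\varphi\to\mathsf D\varphi$, (d) $\neg\mathsf A^i\bot$.

*Proof.* Formula $\mathsf B_\psi\top$ is an Unawareness of Falsehood axiom, so (a) follows by Necessitation and Transfer. Since $\vdash\mathsf K\top$, Self-Awareness gives $\vdash\theta\to\mathsf A\theta$ for each $\theta$, which implies (b). Item (c) follows by induction from General Awareness. Item (d) follows by induction from Monotonicity and Unawareness of Falsehood. ⊠

**Definition 3.** For maximal consistent sets $X$ and $Y$,

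1. $X$ *avoids* formula $\lambda$ if $\mathsf A^i\lambda\notin X$ for each $i\ge0$,
2. $X\equiv Y$ if $X$ and $Y$ contain the same formulae of the form $\mathsf K\varphi$,
3. $X\to_\psi Y$ if $\mathsf R_\psi\theta\in X$ for each $\theta\in Y$.

By Lemma 1(d), every maximal consistent set avoids $\bot$. By Introspection of Awareness and Truth, if $X\equiv Y$, then $X$ and $Y$ contain the same formulae of the forms $\mathsf D\varphi$ and $\mathsf R_\psi\top$.

**Lemma 2.** *In the following statements, $X$ and $Y$ range over maximal consistent sets.*

(a) *If $\mathsf K\varphi\notin X$, then $\varphi\notin Y$ for some $Y\equiv X$.*

(b) *If $\mathsf D\varphi\notin X$, then some $Y\equiv X$ avoids $\varphi$.*

(c) *If $\mathsf D\varphi\in X$ and $X$ avoids $\lambda$, then some $Y\ni\varphi$ avoids $\lambda$.*

(d) *If $\mathsf R_\psi\varphi\in X$, then $X\to_\psi Y$ for some $Y\ni\varphi$.*

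(e) *If $X\to_\psi Y$, then $\psi\in Y$ and $Y$ avoids each formula that $X$ avoids.*

*Proof.* Let $X^{\mathsf K}=\{\theta\mid\mathsf K\theta\in X\}$. As usual in S5, $X^{\mathsf K}\vdash\theta$ implies $\mathsf K\theta\in X$, and $X^{\mathsf K}\subseteq Y$ implies $Y\equiv X$. This gives (a). In each of (b)–(d), it suffices to show that the indicated set is consistent.

(b) If $X^{\mathsf K}\cup\{\neg\mathsf A^i\varphi\mid i\ge0\}$ is inconsistent, then $X^{\mathsf K}\vdash\mathsf A^i\varphi$ for some $i$ by Lemma 1(b). Thus, $\mathsf K\mathsf A^i\varphi\in X$. Then $\mathsf D\varphi\in X$ by Self-Awareness and Lemma 1(c), a contradiction.

(c) If $\{\varphi\}\cup\{\neg\mathsf A^i\lambda\mid i\ge0\}$ is inconsistent, then $\vdash\varphi\to\mathsf A^i\lambda$ for some $i$ by Lemma 1(b). By Monotonicity, $\mathsf D\mathsf A^i\lambda\in X$. Thus, $\mathsf A^{i+1}\lambda\in X$, a contradiction.

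(d) If $\{\varphi\}\cup\{\neg\theta\mid\mathsf R_\psi\theta\notin X\}$ is inconsistent, then $\varphi$ provably implies a finite, possibly empty, disjunction of formulae $\theta$ with $\mathsf R_\psi\theta\notin X$. By Monotonicity, Disjunctivity, and Unawareness of Falsehood, this contradicts $\mathsf R_\psi\varphi\in X$.

(e) If $\neg\psi\in Y$, then $\mathsf R_\psi\neg\psi\in X$, contrary to Correctness. If $\mathsf A^i\lambda\in Y$, then $\mathsf R_\psi\mathsf A^i\lambda\in X$, so $\mathsf A^{i+1}\lambda\in X$ by Lemma 1(a). ⊠

## Completeness

Fix a formula $\gamma$. Let $\Sigma$ be the set of its subformulae and $\Psi\subseteq\Sigma$ be the set of its subscripts. Put $n=|\Sigma|$ and $k=|\Psi|\le n$.

### Blueprints

A blueprint lists the kinds of agents that can occur in each kind of world. It is a form of quasimodel (Gabbay et al. 2003).

A *type* is a set $t\subseteq\Sigma$ such that, for formulae in $\Sigma$:

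- $\neg\varphi\in t$ iff $\varphi\notin t$,
- $(\varphi\to\psi)\in t$ iff $\varphi\notin t$ or $\psi\in t$,
- $\mathsf K\varphi\in t$ implies $\varphi\in t$.

A *label* is an element of $\Lambda=\{\bot\}\cup\{\varphi\mid\mathsf D\varphi\in\Sigma\}$. An *entry* is a pair $(\lambda,t)$ of a label and a type such that $\lambda\notin t$. Informally, the label of a world is a property that nobody in this world has.

Indistinguishability classes will have a uniform shape. Let $T$ be a set of exactly
$$m=2n+k^2+16$$
*tasks*. It contains a $\mathsf K$-task for each $\varphi\in\Sigma$, a $\mathsf D$-task for each $\varphi$ with $\mathsf D\varphi\in\Sigma$, and a task $(\psi,\chi)$ for each $\psi,\chi\in\Psi$. The remaining tasks are idle. Each task has two *slots*. Let $S$ be the set of all $2m$ slots, and let $I=\{0\}\cup S$, where $0\notin S$. Put $\Lambda_s=\{\bot,\varphi\}$ if $s$ is a slot of the $\mathsf D$-task of $\varphi$, and $\Lambda_s=\{\bot\}$ otherwise.

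In the next two definitions, $Q$ is a set of entries and $V=(\lambda_i,t_i)_{i\in I}$ is a family of elements of $Q$.

**Definition 4.** A *trace* of $V$ over $Q$ is a family of types $(f_i)_{i\in I}$ such that, for each $i\in I$,

1. $(\lambda_i,f_i)\in Q$,
2. if $\mathsf R_\chi\theta\in\Sigma$, $\;\theta\in f_i$, and $\chi\in f_j$ for all $j\in I$, then $\mathsf R_\chi\theta\in t_i$.

Family $V$ describes an observer throughout one of her classes. A trace describes, throughout the same class, somebody she is allowed to be aware of.

**Definition 5.** Family $V$ is a *view* of the entry $(\lambda_0,t_0)$ over $Q$ if $\lambda_s\in\Lambda_s$ for each $s\in S$ and

1. all types $t_i$ contain the same formulae of the forms $\mathsf K\varphi$ and $\mathsf D\varphi$,
2. if $\mathsf K\varphi\in\Sigma\setminus t_0$, then $\varphi\notin t_s$ for both slots $s$ of the $\mathsf K$-task of $\varphi$,
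3. if $\mathsf D\varphi\in\Sigma\setminus t_0$, then $\lambda_s=\varphi$ for both slots $s$ of the $\mathsf D$-task of $\varphi$,
4. $(t_i)_{i\in I}$ is a trace of $V$ over $Q$,
5. if $\mathsf R_\psi\varphi\in t_i$, then $V$ has a trace $(f_j)_{j\in I}$ over $Q$ with $\varphi\in f_i$ and $\psi\in f_j$ for all $j\in I$.

**Definition 6.** A set $Q$ of entries is a *blueprint* if, for each $(\lambda,t)\in Q$,

1. $(\lambda,t)$ has a view over $Q$,
2. for each $\mathsf D\varphi\in t$, there is $(\lambda,t')\in Q$ with $\varphi\in t'$.

**Lemma 3.** *The set $Q$ of all pairs $(\lambda,X\cap\Sigma)$, where $\lambda\in\Lambda$ and $X$ is a maximal consistent set avoiding $\lambda$, is a blueprint.*

*Proof.* These pairs are entries, and item 2 of Definition 6 follows from Lemma 2(c). Let $X$ avoid $\lambda\in\Lambda$. To construct a view, put $(\lambda_0,X_0)=(\lambda,X)$. For each slot $s$, use Lemma 2(a,b) to choose a label $\lambda_s$ and a set $X_s\equiv X$ as follows.

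- If $s$ belongs to the $\mathsf K$-task of $\varphi$ and $\mathsf K\varphi\notin X$, then $\lambda_s=\bot$ and $\varphi\notin X_s$.
- If $s$ belongs to the $\mathsf D$-task of $\varphi$ and $\mathsf D\varphi\notin X$, then $\lambda_s=\varphi$ and $X_s$ avoids $\varphi$.
- If $s$ belongs to task $(\psi,\chi)$ and $\mathsf K\mathsf B_\psi\chi\notin X$, then $\lambda_s=\bot$ and $\mathsf R_\psi\neg\chi\in X_s$.
- Otherwise, $(\lambda_s,X_s)=(\bot,X)$.

Let $t_i=X_i\cap\Sigma$. Each $X_i$ avoids $\lambda_i$, so $(\lambda_i,t_i)\in Q$. Items 1–3 of Definition 5 hold by construction.

*Item 4.* Let $\mathsf R_\chi\theta\in\Sigma$, $\;\theta\in t_i$, and $\chi\in t_j$ for all $j$. Then $\mathsf K\chi\in X$ by the choice made for the $\mathsf K$-task of $\chi$. Hence, $\mathsf K\chi\in X_i$, and $\mathsf R_\chi\theta\in X_i$ by Self-Awareness.

*Item 5.* Let $\mathsf R_\psi\varphi\in t_i$. By Monotonicity, $\mathsf R_\psi\top\in X_i$. Thus, $\mathsf R_\psi\top\in X_j$ for all $j$. By Lemma 2(d), we can choose sets $Y_j$ with $X_j\to_\psi Y_j$ for all $j\in I$ so that

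- $\varphi\in Y_i$,
- $\neg\chi\in Y_j$ whenever $j\ne i$ is a slot of a task $(\psi,\chi)$ with $\mathsf K\mathsf B_\psi\chi\notin X$.

Put $f_j=Y_j\cap\Sigma$. By Lemma 2(e), $(\lambda_j,f_j)\in Q$ and $\psi\in f_j$.

It remains to check item 2 of Definition 4. Suppose that $\mathsf R_\chi\theta\in\Sigma$, that $\theta\in f_l$ for some $l\in I$, and that $\chi\in f_j$ for all $j$. At least one of the two slots of task $(\psi,\chi)$ differs from $i$. Hence, $\mathsf K\mathsf B_\psi\chi\in X$ by the choice of the sets $Y_j$, and so $\mathsf K\mathsf B_\psi\chi\in X_l$. Also, $\mathsf R_\psi\theta\in X_l$ because $X_l\to_\psi Y_l$. Therefore, $\mathsf R_\chi\theta\in X_l$ by Transfer. ⊠

### Cells

Let $Q$ be any blueprint, and fix a view of each of its entries. We now choose the worlds and the candidates for indistinguishability classes. The aim is that a class is covered by other classes only when we want it to be. A similar aim is familiar from superimposed codes (Kautz and Singleton 1964).

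Put $\rho=3$ if $\gamma\in\Phi_0$, and $\rho=2m+3$ otherwise. The set of worlds is
$$W=\{(r,s,\varepsilon,\lambda)\mid 1\le r\le\rho,\ s\in S,\ \varepsilon\in\{0,1\},\ \lambda\in\Lambda_s\}.$$
The first component of a world $w$ is its *region* $r(w)$, and the last one is its *label* $\lambda(w)$. Note that
$$|W|\le 8m\rho. \tag{1}$$
Since $m\ge16$, we have $m^2\le2^{m/2}$. Also, $n+8\le m/2$. Hence,
$$|W|\cdot2^n\le 8m(2m+3)\,2^n\le 2^8m^2\,2^n\le2^m .$$
Thus, we can fix an *injective* map $\kappa$ that assigns a code $\kappa(w,t)\in\{0,1\}^T$ to each pair of a world and a type.

**Definition 7.** A *cell* is a triple $C=(w,t,r)$, where $w\in W$, $\;(\lambda(w),t)\in Q$, and $r\neq r(w)$ is a region, called the region of $C$. Let $(\lambda_i,t_i)_{i\in I}$ be the fixed view of $(\lambda(w),t)$. The worlds of $C$ are

1. the *foot* $C(0)=w$,
2. the worlds $C(s)=(r,s,\varepsilon_s,\lambda_s)$ for $s\in S$, which form the *body*; here $\varepsilon_s$ is the bit that $\kappa(w,t)$ assigns to the task of slot $s$.

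These $2m+1$ worlds are distinct, and $C(i)$ has label $\lambda_i$. We also write $C$ for the set of these worlds, and we put $t_C(C(i))=t_i$. In the same way, we regard a trace of the view over $Q$ as a function on $C$ and call it a *trace of $C$*.

**Lemma 4.** *If $C$ and $E$ are distinct cells with the same region, then at least two worlds of the body of $E$ are outside the body of $C$.*

*Proof.* By the injectivity of $\kappa$, the two codes differ on some task. For both slots $s$ of this task, $E(s)\ne C(s)$. No other world of the body of $C$ has second component $s$. ⊠

### Canonical Model

A *block* of a cell $C$ is either the whole set $C$ or, only if $\gamma\in\Phi_0$, this set with one world removed. We specify an agent $b$ by pairwise disjoint blocks, each given together with its cell. These blocks are the $\sim_b$-classes, and $P_b$ is their union. If $u$ lies in a block of $b$ with cell $C$, then the *type of $b$ in $u$* is $\tau(u,b)=t_C(u)$. Note that
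$$(\lambda(u),\tau(u,b))\in Q. \tag{2}$$

A region is *free* for a cell $C$ if it is neither the region of $C$ nor the region of the foot of $C$. There are $\rho-2$ free regions, and they contain no worlds of $C$.

**Definition 8.** The canonical model has the set of worlds $W$, the valuation $\pi(p)=\{(b,u)\mid p\in\tau(u,b)\}$, and the following agents.

1. For each cell $C$, there is a *resident*, whose only block is $C$.
2. For each cell $C$, each $w\in C$, and each $\mathsf R_\psi\varphi\in t_C(w)$, there is a *witness*. By item 5 of Definition 5, choose a trace $f$ of $C$ with $\varphi\in f(w)$ and $\psi\in f(u)$ for all $u\in C$.
   - If $\gamma\notin\Phi_0$, assign distinct free regions $r_u$ to the $2m+1$ worlds $u\in C$. The blocks of the witness are the whole cells $(u,f(u),r_u)$ for $u\in C$.
   - If $\gamma\in\Phi_0$, let $r$ be the free region. The blocks of the witness are $C\setminus\{w\}$ and the whole cell $(w,f(w),r)$.

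We call $C$ the *base* of such a resident or witness. The cells in free regions are *attached* to the witness.

The attached triples are cells by item 1 of Definition 4. The blocks of a witness are disjoint because the attached cells have distinct feet in $C$, and their bodies lie in distinct free regions.

**Lemma 5.** *Let $b$ be the witness for $C$, $w$, and $\mathsf R_\psi\varphi$. Then $C\subseteq P_b$, and $\tau(\cdot,b)$ restricted to $C$ is a trace of $C$. Moreover, $\varphi\in\tau(w,b)$ and $\psi\in\tau(u,b)$ for all $u\in C$.*

*Proof.* If $\gamma\notin\Phi_0$, then the restriction is the chosen trace $f$. If $\gamma\in\Phi_0$, then it agrees with $f$ at $w$ and with the trace $t_C$ elsewhere. In this case, the only subscript is $\top$, which belongs to every type. Thus, Definition 4 constrains each index separately, and such a mixture of two traces is a trace. ⊠

The next lemma is the key step. It shows that sharing worlds creates no unwanted awareness.

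**Lemma 6.** *If an agent $b$ is present in all worlds of a cell $E$ with at most one exception, then $E\subseteq P_b$ and $\tau(\cdot,b)$ restricted to $E$ is a trace of $E$.*

*Proof.* Consider the base of $b$ and the cells attached to $b$, if any. These cells have pairwise distinct regions. Set $P_b$ consists of their bodies and one more world, the foot of the base, which lies in none of these regions. Hence, the part of $P_b$ in any given region is either the body of one of these cells or has at most one element.

Agent $b$ is present in at least $2m-1\geq2$ worlds of the body of $E$. Thus, one of the above cells, say $C$, has the same region as $E$, and at most one world of the body of $E$ is outside the body of $C$. By Lemma 4, $E=C$.

If $C$ is attached to $b$, or if $b$ is the resident of $C$, then the whole of $C$ is a block of $b$. The restriction is then $t_C$, which is a trace by item 4 of Definition 5. Otherwise, $b$ is a witness with base $C$, and Lemma 5 applies. ⊠

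**Lemma 7.** *$w,a\Vdash\varphi$ iff $\varphi\in\tau(w,a)$, for each $\varphi\in\Sigma$, each world $w$, and each $a\in P_w$.*

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases follow from the definitions of $\pi$ and of a type. Let $U=[w]_a$, and let $C$ be the cell of this block. For each task, $U$ contains the world $C(s)$ for at least one of its two slots $s$.

Suppose that $\varphi$ has the form $\mathsf K\theta$.

$(\Rightarrow)$: If $\mathsf K\theta\notin t_C(w)$, then $\theta\notin t_C(u)$ for some $u\in U$ by items 1 and 2 of Definition 5. Thus, $w,a\nVdash\mathsf K\theta$ by the induction hypothesis.

$(\Leftarrow)$: If $\mathsf K\theta\in t_C(w)$, then $\mathsf K\theta$, and hence $\theta$, belongs to $t_C(u)$ for each $u\in U$. Thus, $w,a\Vdash\mathsf K\theta$ by the induction hypothesis.

Suppose that $\varphi$ has the form $\mathsf D\theta$.

$(\Rightarrow)$: If $\mathsf D\theta\notin t_C(w)$, then some $u\in U$ has label $\theta$ by items 1 and 3 of Definition 5. By (2), $\theta\notin\tau(u,b)$ for each $b\in P_u$. Thus, $w,a\nVdash\mathsf D\theta$ by the induction hypothesis.

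$(\Leftarrow)$: Let $\mathsf D\theta\in t_C(w)$ and $u\in U$. Then $\mathsf D\theta\in t_C(u)$. By (2) and item 2 of Definition 6, there is $(\lambda(u),t')\in Q$ with $\theta\in t'$. For any region $r\ne r(u)$, the resident of the cell $(u,t',r)$ has type $t'$ in $u$. She satisfies $\theta$ there by the induction hypothesis.

Suppose that $\varphi$ has the form $\mathsf R_\psi\theta$.

$(\Rightarrow)$: Let $b$ be an agent as in item 4 of Definition 2. Then $U\subseteq P_b$, so $\tau(\cdot,b)$ is a trace of $C$ by Lemma 6. By the induction hypothesis, $\theta\in\tau(w,b)$ and $\psi\in\tau(u,b)$ for all $u\in U$. The latter holds for all $u\in C$: if $U\ne C$, then $\gamma\in\Phi_0$, so $\psi$ is $\top$. Therefore, $\mathsf R_\psi\theta\in t_C(w)$ by item 2 of Definition 4.

$(\Leftarrow)$: If $\mathsf R_\psi\theta\in t_C(w)$, consider the witness for $C$, $w$, and $\mathsf R_\psi\theta$. By Lemma 5 and the induction hypothesis, she is as required by item 4 of Definition 2. ⊠

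**Lemma 8.** *The following are equivalent: (i) $\gamma$ is consistent; (ii) some blueprint contains an entry $(\bot,t)$ with $\gamma\in t$; (iii) $\gamma$ is satisfied in the canonical model of some blueprint; (iv) $\gamma$ is satisfiable.*

*Proof.* Every maximal consistent set avoids $\bot$, so (i) implies (ii) by Lemma 3. Given (ii), take a cell $(w,t,r)$ with $\lambda(w)=\bot$. Its resident satisfies $\gamma$ in $w$ by Lemma 7, which gives (iii). Clearly, (iii) implies (iv). Finally, (iv) implies (i) by Theorem 2. ⊠

**Theorem 3 (completeness for small models).** *Each consistent formula $\gamma\in\Phi$ with $n$ subformulae and $k$ distinct subscripts is satisfied in an epistemic model with at most $2^n n^{O(1)}$ agents and*

1. *$O((n+k^2)^2)$, and hence $O(n^4)$, worlds in general,*
2. *at most $48n+408$ worlds if $\gamma\in\Phi_0$.*

*Proof.* Take the model given by Lemma 8(iii). By (1), it has at most $8m(2m+3)$ worlds. If $\gamma\in\Phi_0$, then $k\le1$, and it has at most $24m\le24(2n+17)$ worlds. There are at most $|W|\,2^n\rho$ cells, and each is the base of at most $1+(2m+1)n$ agents. ⊠

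**Theorem 4 (strong completeness).** *For any $X\subseteq\Phi$ and $\varphi\in\Phi$, if $X\nvdash\varphi$, then some world $w$ and agent $a\in P_w$ of an epistemic model satisfy all formulae of $X$ and falsify $\varphi$.*

*Proof.* Epistemic models are the two-sorted structures, with predicates $P(a,w)$, $\,w\sim_au$, and $p(a,w)$, that satisfy the first-order conditions of Definition 1. Definition 2 translates each formula of $\Phi$ into a first-order formula with free variables $w$ and $a$. Each finite subset of $X\cup\{\neg\varphi\}$ has a consistent conjunction, so it is satisfiable by Theorem 3. The statement follows by first-order compactness. ⊠

The system of Naumov and Pavlova (2025, Theorems 1 and 2) is sound and strongly complete for $\Phi_0$ over the same models. Hence, our system is a conservative extension of theirs. In particular, item 2 of Theorem 3 applies to every formula that is consistent in their system.

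## Complexity

We use the following known result (Spaan 1993; see Baader et al. 2017, Section 5.1, for a proof in description logic notation). Given formulae $\alpha$ and $\beta$ of basic modal logic with one modality $\Diamond$, it is ExpTime-hard to decide whether there is a Kripke model in which $\alpha$ is true somewhere and $\beta$ is true everywhere. Call this a *model of $(\alpha,\beta)$*.

We may assume that $\alpha$ is propositional and that $\beta$ has modal depth at most one. To achieve this, replace subformulae $\Diamond\sigma$ by fresh variables, innermost first, and add the defining equivalences to $\beta$.

For a fresh variable $e$, obtain $\beta^*\in\Phi_0$ from $\beta$ by replacing each $\Diamond\sigma$ with
$$(e\wedge\mathsf R(\neg e\wedge\sigma))\vee(\neg e\wedge\mathsf R(e\wedge\sigma)).$$
The length of $\beta^*$ is linear in that of $\beta$.

**Lemma 9.** *If $(\alpha,\beta)$ has a model, then $\mathsf D\alpha\wedge\neg\mathsf D\neg\beta^*$ is satisfiable. If this formula is satisfied in an epistemic model with set of agents $\mathcal A$, then $(\alpha,\beta)$ has a model with at most $|\mathcal A|$ states.*

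*Proof.* Given a model of $(\alpha,\beta)$, take as agents all pairs $(s,i)$, where $s$ is a state and $i\in\{0,1\}$. Wherever she is present, agent $(s,i)$ satisfies the same variables as $s$, except that she satisfies $e$ iff $i=1$. There is a world $o$, in which everybody is present, and a world $w_a$ for each agent $a$. The agents present in $w_{(s,i)}$ are $(s,i)$ and all $(s',1-i)$ such that $s'$ is a successor of $s$. One class of $a$ is $\{o,w_a\}$, and her other classes are singletons.

In world $o$, agent $a$ is aware of exactly the agents present in $w_a$. Thus, $(s,i)$ satisfies the translation of $\Diamond\sigma$ in $o$ iff $\Diamond\sigma$ is true at $s$. Hence, everybody satisfies $\beta^*$ in $o$. If $\alpha$ is true at $s$, then $o,(s,0)\Vdash\mathsf D\alpha\wedge\neg\mathsf D\neg\beta^*$.

Conversely, if this formula is satisfied, then there is a world $u$ in which everybody satisfies $\beta^*$ and somebody satisfies $\alpha$. Take $P_u$ as the set of states, with the valuation from $u$. Let $c$ be a successor of $b$ if, in world $u$, agent $b$ is aware of $c$ and exactly one of them satisfies $e$. Then $\Diamond\sigma$ is true at $b$ iff $b$ satisfies its translation in $u$. So this is a model of $(\alpha,\beta)$. ⊠

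**Theorem 5.** *Satisfiability is ExpTime-complete for both $\Phi_0$ and $\Phi$.*

*Proof.* Hardness for $\Phi_0$ follows from Lemma 9. For the upper bound, we use elimination in the manner of Pratt (1979). Start with the set of all entries. Repeatedly delete an entry that violates item 1 or item 2 of Definition 6 with respect to the current set. Both items are preserved when $Q$ grows, so no member of any blueprint is ever deleted. The final set is therefore the largest blueprint. By Lemma 8, $\gamma$ is satisfiable iff this set contains some $(\bot,t)$ with $\gamma\in t$.

There are at most $(n+1)2^n$ entries, and $|I|=O(n^2)$. Thus, all candidate views and traces can be inspected in time $2^{O(n^3)}$, which also bounds the total running time. ⊠

## Optimality

In this section, the length of a formula counts each variable as one symbol. A formula of length $O(\ell)$ has $O(\ell)$ subformulae.

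Fix $\ell\ge1$. For variables $x_1,\dots,x_{\ell+1}$, let
$$\mathrm{Ord}(x)=\bigwedge_{i\le\ell}(x_{i+1}\to x_i),\qquad \hat x_i=x_i\wedge\neg x_{i+1}\quad(1\le i\le\ell).$$
Under $\mathrm{Ord}(x)$, the formulae $\hat x_i$ are mutually exclusive. We use the same notation for variables $y_1,\dots,y_{\ell+1}$. The *address* of an agent in a world is the list of truth values of all variables $x_i$ and $y_j$ about her in this world. With further variables $q_i$, $c$, and $c_j$, define
$$\delta_1=\mathsf K\,\mathrm{Ord}(x)\wedge\bigwedge_{i\le\ell}\neg\mathsf K\neg\hat x_i,$$
$$\begin{aligned}\delta_2={}&\mathsf K(\mathrm{Ord}(x)\wedge\mathrm{Ord}(y))\wedge\bigwedge_{i\le\ell}\big(\mathsf R_{q_i}\top\wedge\mathsf K(\mathsf R_{q_i}\neg c\to\hat x_i)\big)\\&\wedge\bigwedge_{j\le\ell}\big(\neg\mathsf R_{c\vee c_j}\top\wedge\mathsf K(\mathsf R\neg c_j\to\hat y_j)\big).\end{aligned}$$

**Lemma 10.** *If $d\in\{1,2\}$ and $w,a\Vdash\delta_d$, then $a$ has at least $\ell^d$ distinct addresses in the worlds of $[w]_a$.*

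*Proof.* The case $d=1$ is immediate. Let $d=2$, and fix $i,j\le\ell$. Let $b$ witness $w,a\Vdash\mathsf R_{q_i}\top$. Since $w,a\Vdash\neg\mathsf R_{c\vee c_j}\top$, there is $u\in[w]_a$ such that $u,b\Vdash\neg c\wedge\neg c_j$. Then $u,a\Vdash\mathsf R_{q_i}\neg c\wedge\mathsf R\neg c_j$, so $u,a\Vdash\hat x_i\wedge\hat y_j$. Distinct pairs $(i,j)$ give distinct addresses. ⊠

We now square these bounds. Let $v$ range over the variables $x_i$ and $y_j$. Take a fresh variable $v'$ for each $v$, and a fresh variable $z$. Put
$$\delta_d^+=\delta_d\wedge\mathsf R_z\top\wedge\mathsf K\mathsf B_z\delta_d\wedge\bigwedge_v\mathsf K\big((v\to\mathsf B_z\mathsf Kv')\wedge(\neg v\to\mathsf B_z\neg v')\big).$$

**Lemma 11.** *For $d\in\{1,2\}$, formula $\delta_d^+$ is satisfiable, and each of its models has at least $\ell^{2d}$ worlds.*

*Proof.* Let $w,a\Vdash\delta_d^+$, and let $b$ witness $\mathsf R_z\top$. For each $u\in[w]_a$, if $u,a\Vdash\mathsf B_z\theta$, then $u,b\Vdash\theta$. In particular, $u,b\Vdash\delta_d$, so $[u]_b$ has at least $\ell^d$ elements by Lemma 10.

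Suppose that $a$ has different addresses in $u_1,u_2\in[w]_a$, say $u_1,a\Vdash v$ and $u_2,a\Vdash\neg v$. Then $u_1,b\Vdash\mathsf Kv'$ and $u_2,b\Vdash\neg v'$. Hence, $[u_1]_b$ and $[u_2]_b$ are disjoint. By Lemma 10 applied to $a$, there are at least $\ell^d$ pairwise disjoint classes of this kind. This proves the lower bound.

For satisfiability, let $G=\{1,\dots,\ell\}^2$ and $W=G\times G$. Take agents $a,b,b_1,\dots,b_\ell$, all present everywhere. The classes of $b$ are the rows $\{g\}\times G$. The diagonal is a class of $a$. All other classes are singletons. In a world $(g,h)$ with $h=(i,j)$, the valuation is as follows:

- about every agent, $x_r$ is true iff $r\le i$, $\;y_r$ is true iff $r\le j$, and $c_r$ is true iff $r\ne j$;
- about every agent, $v'$ is true iff $v$ is true in the world $(g,g)$;
- $z$ is true only about $b$, and $q_r$ is true only about $b_r$;
- $c$ is true exactly about the agents $b_r$ with $r\ne i$.

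An agent satisfies $\delta_1$ and $\delta_2$ in each world of any of her classes whose second coordinates exhaust $G$. Indeed, $\hat x_r$ is true iff $r=i$, and $\hat y_r$ is true iff $r=j$. This gives $\delta_1$. Agent $b_r$ is the only witness for subscript $q_r$. Hence, $\mathsf R_{q_r}\top$ holds, and $\mathsf R_{q_r}\neg c$ implies $r=i$. Also, $\mathsf R\neg c_r$ implies $r=j$. Finally, $c\vee c_r$ fails about $b_s$ when $h=(s,r)$, and it fails about $a$ and $b$ when $h=(1,r)$. Thus, $\neg\mathsf R_{c\vee c_r}\top$ holds.

Therefore, $a$ satisfies $\delta_d$ on the diagonal, and $b$ satisfies it everywhere. Agent $b$ is the only witness for subscript $z$. Each $v'$ is constant on each row and agrees with $v$ on the diagonal. So $a$ satisfies $\delta_d^+$ on the diagonal. ⊠

**Theorem 6 (optimality).** *For each $\ell\ge1$, there are satisfiable formulae of length $O(\ell)$ of the following four kinds:*

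1. *a formula of $\Phi_0$ all of whose models have at least $\ell$ worlds,*
2. *a formula with one distinct subscript all of whose models have at least $\ell^2$ worlds,*
3. *a formula of $\Phi$ all of whose models have at least $\ell^4$ worlds,*
4. *a formula of $\Phi_0$ all of whose models have at least $2^\ell$ agents.*

*Proof.* For items 1–3, take $\delta_1$, $\delta_1^+$, and $\delta_2^+$, and apply Lemmas 10 and 11.

For item 4, we use the standard binary counter. Write $\Box$ for $\neg\Diamond\neg$ and $\oplus$ for exclusive disjunction. Let $\alpha=\top$, and let $\beta$ be
$$\Diamond\top\wedge y_1\wedge\bigwedge_{i\le\ell}\Big(\big(y_{i+1}\leftrightarrow (y_i\wedge x_i)\big)\wedge\big((x_i\oplus y_i)\to\Box x_i\big)\wedge\big(\neg(x_i\oplus y_i)\to\Box\neg x_i\big)\Big).$$
The variables $y_i$ are carry bits. In a model of $(\alpha,\beta)$, each state has a successor, and passing to a successor adds one, modulo $2^\ell$, to the number with bits $x_1,\dots,x_\ell$. Thus, each such model has at least $2^\ell$ states, and a cycle of length $2^\ell$ gives one. By Lemma 9, formula $\mathsf D\alpha\wedge\neg\mathsf D\neg\beta^*$ is as required. ⊠

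## Conclusion

We have extended the logic of de re and de dicto awareness by a modality that separates what is true about an observed agent from what the observer knows about her. The resulting system is sound and strongly complete, and satisfiability is ExpTime-complete with or without the new modality. In both cases, a satisfiable formula may need exponentially many agents but needs only polynomially many worlds. The worst-case number of worlds is linear in the original language, quadratic for formulae with one arbitrary subscript, and quartic in general.
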